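# The Approximability of Polynomial Programming with Positive Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a sum of $t$ monomials with positive coefficients over a polytope in the nonnegative orthant. For every constant $C$, this problem can be approximated within $t/(C\log t)$ in polynomial time. We show that no ratio $o(t/\log t)$ is attainable, unless $k$-CLIQUE can be solved for every fixed $k$ in polynomial time with an exponent independent of $k$. Under the same assumption, the best exponent of $t$ for polynomials of fixed degree $d$ is $1-1/d$. Assuming instead that NP has no quasi-polynomial-time algorithms, we rule out the ratio $t/2^{(\log t)^{\varepsilon}}$ for every $\varepsilon>0$, even over a product of simplices. The best exponent obtainable from published results was $3/4+\varepsilon$. All our reductions are deterministic.

## 1 Introduction

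How well one can maximize a polynomial over a polytope depends on the number of its terms. A single monomial is log-concave on the nonnegative orthant, so convex programming maximizes it. A sum of $t$ positive monomials can therefore be approximated within a factor of about $t$, by treating each term separately. We ask how much of this factor can be saved.

The negative results begin with Rogaway [20]. He showed that polynomial programming has no constant-factor approximation unless NP has algorithms running in time $n^{O(\log\log n)}$. Bellare and Rogaway [5] obtained a polynomial factor. They, and Feige and Lovász [8], also treated quadratic objectives.

Rogaway's reduction turns a graph on $t$ vertices into a sum of $t$ nonnegative terms on the unit cube, whose maximum is the independence number. Every later bound for independent sets thus carries over. A ratio of $t^{1-\varepsilon}$ is NP-hard [13, 23]. A ratio of $t/2^{(\log t)^{3/4+\varepsilon}}$ is impossible unless NP has randomized quasi-polynomial-time algorithms [14]. This is the strongest published bound we know of; see [17] for a recent account.

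We go past these bounds by not reducing from the approximation of large independent sets. Corollary 4.3 excludes the following ratios for polynomial-time algorithms.

| Assumption | Ratio excluded |
|---|---|
| $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, as in [20] | $t^{1-\varepsilon/\log\log t}$, for every $\varepsilon>0$ |
| $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$ | $t/2^{(\log t)^\varepsilon}$, for every $\varepsilon>0$ |
| $\mathrm{3SAT}\notin\mathrm{DTIME}(2^{O(n^{\varepsilon})})$ for some $\varepsilon>0$ | $t/(\log t)^C$, for some $C$ |

These bounds hold for terms of Rogaway's form, with the cube replaced by a product of simplices. We claim no improvement for the cube itself.

For general polytopes we find the exact order of the best ratio, assuming the nonuniform version of $\mathrm{FPT}\ne\mathrm{W}[1]$. Every constant multiple of $t/\log t$ is attainable, and nothing of smaller order is (Theorems 4.1 and 4.6). Under the same assumption, for fixed degree $d$, the ratio $O(t^{1-1/d})$ is attainable and $t^{1-1/d-\varepsilon}$ is not (Theorems 4.1 and 4.7).

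The proofs share one idea. A feasible point describes probability distributions on the pieces of a witness, and each term excludes some values of these pieces. If many terms are large at once, the distributions are concentrated on short lists. Hashing then selects entries of the lists that form a true witness.

Several ingredients are borrowed. Soundness against lists comes from the minimization version of label cover [7]. Our tree of polynomial evaluations follows the sum-check protocol [18], and gap amplification by dispersers follows Zuckerman [23]. Isolating list entries by hashing is color-coding [1], which was used in related ways for monotone circuits [19] and secret sharing [2]. The polytope of Section 4.3 is in the style of Sherali and Adams [21]. Lin [15] used Paley-type graphs to create gaps, and the grouping in our algorithm is the partitioning method of [12].

## 2 Framework for Approximation and Hardness

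### 2.1 Approximation Ratios

Write $f^*$ for the maximum of the objective $f$. We measure ratios against the number $t$ of terms, and running times against the whole input length. Logarithms are binary.

**Definition 2.1** *A $\mu(t)$-approximation is an algorithm that, on every instance with sufficiently many terms $t$, returns a feasible rational point $x$ with $f(x)\ge f^*/\mu(t)$.*

Our lower bounds also apply to the measure of [5], which asks that $f(x)-f_{\min}\ge(f^*-f_{\min})/\mu$. For $f\ge0$ and $\mu\ge1$, that inequality implies ours.

### 2.2 Gap Reductions

Suppose a reduction produces $f^*\ge Y$ on yes-instances and $f^*\le Z$ on no-instances. Then any $\mu$-approximation with $\mu<Y/Z$ decides the original problem. We reduce from 3SAT and from $k$-CLIQUE. For the latter we use the following assumption, which is $\mathrm{FPT}\neq\mathrm{W}[1]$ with a separate algorithm permitted for each $k$.

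**Assumption (W).** *There is no constant $c$ such that, for every fixed $k$, $k$-CLIQUE on $N$-vertex graphs can be decided in time $O(N^c)$.*

## 3 Preliminaries

### 3.1 The Optimization Problems

POSITIVE POLYNOMIAL PROGRAMMING

*Instance:* A formal sum $f=\sum_{j=1}^tT_j$, where $T_j(x)=c_j\prod_{i\in A_j}x_i$ and $c_j>0$, and a nonempty bounded set $P=\{x\in\mathbb R^n:x\ge0,\ Ax\le b\}$. All data are rational.

*Utility of solutions:* A point $x\in P$ has utility $f(x)$.

POSITIVE POLYNOMIAL PROGRAMMING – SIMPLEX CASE

*Instance:* A partition of the variables into blocks, and sets $B_1,\dots,B_t$ encoding $f(x)=\sum_j\prod_{i\in B_j}(1-x_i)$.

*Utility of solutions:* A point $x\ge0$ whose coordinates sum to $1$ in each block has utility $f(x)$.

The substitution $y_i=1-x_i$ makes the second problem a special case of the first. The restricted case of [20] is the simplex case with blocks of size two.

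Some sign condition is needed for the question to be meaningful. Otherwise one could subtract a constant from $f$ and make every ratio hard.

An affine function that is nonnegative on $P$ may be used as a factor of a term, by introducing a variable constrained to equal it. Powers are obtained from several such variables.

### 3.2 Known Results

**Proposition 3.1** (PCP theorems) *A 3CNF formula of length $s$ can be transformed into a list of constraints of either kind below, all simultaneously satisfiable if the formula is satisfiable.*

*(a) [6] The time is $s^{O(1)}$. Each constraint reads $O(1)$ variables over an alphabet of size $2^{O(\sqrt{\log s})}$. If the formula is unsatisfiable, at most a $2^{-\Omega(\sqrt{\log s})}$ fraction can be satisfied.*

*(b) ([3], amplified by expander walks) Given $\ell\ge2$, the time is $(s\ell)^{O(1)}$. Each constraint reads $O(\log\ell)$ Boolean variables. If the formula is unsatisfiable, at most a $1/(4\ell)$ fraction can be satisfied.*

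**Proposition 3.2** (dispersers, from the extractors of [11]) *For $r\ge2w$ and $0<\eta<1$, there is a polynomial-time map $E:\{0,1\}^r\times[D]\to\{0,1\}^w$, with $D\le(r/\eta)^{O(1)}$, having the following property. For every $W\subseteq\{0,1\}^w$ of density greater than $\eta$, at most $2^{2w}$ strings $\sigma$ have $E(\sigma,[D])\cap W=\emptyset$.*

**Proposition 3.3** (somewhere-condensers [4]; see also [23]) *For every $\gamma>0$ there are constants $D$ and $\beta>0$ such that, for large $N$, there are polynomial-time maps $C_1,\dots,C_D:[N]\to\{0,\dots,2^m-1\}$, with $m\ge\beta\log N$, having the following property. Every $L\subseteq[N]$ with $|L|\ge N^\gamma$ satisfies $|C_l(L)|\ge2^{0.8m}$ for some $l$.*

This is the condenser of output rate $0.9$, applied to the uniform distribution on $L$.

**Proposition 3.4** (Weil [22]) *Let $p$ be an odd prime, $\chi$ the Legendre symbol, and $w_1,\dots,w_r\in\mathbb F_p$ distinct, with $r\geq1$. Then $|\sum_y\prod_i\chi(y+w_i)|\le r\sqrt p$.*

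**Proposition 3.5** (Lin [16]) *For every $\varepsilon>0$ there is a $c$ such that, for every $k_0$, there is a $k$ for which $k_0$-CLIQUE reduces in time $O(N^c)$ to distinguishing $\omega(G)\ge k$ from $\omega(G)\le\varepsilon k$. Here $\omega$ is the clique number.*

## 4 The Complexity of Positive Polynomial Optimization

### 4.1 Attainable Ratios

**Theorem 4.1** *For every constant $C>0$,* POSITIVE POLYNOMIAL PROGRAMMING *has a polynomial-time $t/(C\log t)$-approximation. For degree at most $d$, it has a polynomial-time $4t^{1-1/d}$-approximation.*

**Proof:** Discard the variables that vanish on $P$, together with their terms. Rescale so that every remaining variable has maximum $1$ on $P$. Averaging the maximizers gives $\bar x\in P$ with all $\bar x_i\ge1/n$.

Replacing $x$ by $(1-\frac1{4n})x+\frac1{4n}\bar x$ retains at least $3/4$ of every term, and gives a point of
$$P'=P\cap[1/(4n^2),1]^n.$$
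On this range, $\ln x_i$ is within $1/(20n)$ of a minimum of polynomially many rational affine functions. Hence, given a set $S$ of terms and positive weights $a_j$, one linear program maximizes $\min_{j\in S}T_j(x)/a_j$ over $P$ within a factor of $2$.

Split the terms into $\lceil t/g\rceil$ groups of size at most $g$. For each group, consider all nonzero vectors $a$ of nonnegative integers with sum at most $2g$. There are at most $8^g$ of them. Solve the program on the support of each, and return the best point found.

Let $x^*$ be optimal. Some group has value $V\ge f^*/\lceil t/g\rceil$ at $x^*$. The vector $a_j=\lfloor2gT_j(x^*)/V\rfloor$ has sum between $g$ and $2g$. For this vector the program returns a point with $T_j\ge a_jV/(4g)$ throughout the group, and so with value at least $V/4$. The ratio is thus $4\lceil t/g\rceil$. Take $g=\lceil8C\log t\rceil$.

For degree at most $d$, the function $\Psi=\sum_jT_j^{1/d}$ is concave. Scale so that $\max_j c_j=1$. Then $\Psi$ is at least $1/(4n^2)$ on $P'$ and has a polynomial Lipschitz constant there. The ellipsoid method [10] finds $x'$ with $\Psi(x')\ge\Psi(x^*)/2$. Let $x''$ maximize the largest single term within a factor of $2$, and put $V=\max(f(x'),f(x''))$. By Hölder's inequality,
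$$f^*\le\Psi(x^*)\max_jT_j(x^*)^{1-1/d}\le2t^{1-1/d}V^{1/d}(2V)^{1-1/d}\le4t^{1-1/d}V.\qquad\blacksquare$$

### 4.2 Hardness from Satisfiability

**Theorem 4.2** *There is a constant $c$ with the following property. Let $\varphi$ be a 3CNF formula of sufficiently large length $s$, and let $t=2^\lambda$ for an integer $\lambda$ with $c\log s\le\lambda\le s$. In deterministic time $t^{O(1)}$ one can construct a $t$-term instance of* POSITIVE POLYNOMIAL PROGRAMMING *such that*
$$f^*\ge t/2\ \text{ if $\varphi$ is satisfiable},\qquad f^*\le s^c\ \text{ otherwise}.$$
*One may require either (i) that the instance belong to the simplex case, or (ii) that it have degree at most $\lambda^c$ and input length at most $t\lambda^c$.*

**Corollary 4.3** *Under each assumption in the table of Section 1, the corresponding ratio cannot be attained in polynomial time, even in the simplex case. For general polytopes, the same holds with $t$ replaced by the input length.*

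**Proof:** Write the ratio as $t/g(t)$, assuming $\varepsilon<1$. For the three rows, take $\lambda$ to be
$$\lceil K\log s\log\log s\rceil,\qquad\lceil(K\log s)^{1/\varepsilon}\rceil,\qquad\lceil s^\varepsilon\rceil,$$
respectively. If $K$ is large (in the third row, if $C$ is large), then $g(t)>2s^{2c}$. This suffices for both assertions, since $g$ is eventually increasing and $\lambda^c\le s^c$. An approximation would decide 3SAT in time $2^{O(\lambda)}$, against the assumption. ■

We prove the theorem through an intermediate object. A *system* consists of *cells*, an alphabet $\Sigma$, and a list of *checks*. A check $e$ is an $a$-tuple of cells, with repetitions allowed, and a set $R_e$ of permitted labelings of these cells. The system is *$\ell$-sound* if the following holds: whenever each cell is given a list of at most $\ell$ labels, at most half of the checks have a permitted labeling drawn from the lists.

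**Lemma 4.4** *Fix a positive integer $b$. Let $s$ be large, $\log s\le\lambda\le s$, and $\ell=\lambda^b$. In time $2^{O(\lambda)}$ one can map $\varphi$ to a system with $s^{O(1)}$ checks, $a\le\lambda$, and $|\Sigma|^a\le2^{\lambda^{0.9}}$. The system is satisfiable if $\varphi$ is, and is $\ell$-sound otherwise.*

**Proof:** If $\lambda\le(\log s)^3$, use Proposition 3.1(a). Were $\ell$-soundness to fail, random labels from the lists would satisfy an expected fraction at least $\ell^{-a}/2=(\log s)^{-O(1)}$ of the checks. This exceeds $2^{-\Omega(\sqrt{\log s})}$.

Now let $\lambda>(\log s)^3$, and use Proposition 3.1(b). Place the Boolean variables at the leaves of a complete $h$-ary tree, with $h=\lceil\sqrt\lambda\rceil$ and height $m=O(\log s/\log\lambda)$. Choose a prime $q\in[4\lambda^2\ell^2,8\lambda^2\ell^2]$, and let $\Sigma$ consist of the polynomials of degree less than $h$ over $\mathbb F_q$.

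An assignment and a vector $\xi\in\mathbb F_q^m$ determine values and labels from the leaves upward. The value of a leaf is its bit. The label of a node of height $i\ge1$ is the polynomial whose coefficients are the values of its children. Its value is that label evaluated at $\xi_i$.

A label at height $i$ depends only on $\xi_1,\dots,\xi_{i-1}$. Accordingly, a cell is a tuple $(v,\xi_1,\dots,\xi_{i-1})$, where $v$ is a node of height $i$.

There is one check for each constraint $C$ and each $\xi$. Its cells are those of the ancestors of the variables of $C$, with prefixes taken from $\xi$. A labeling is permitted if:

- for each of these nodes other than the root, its value is the appropriate coefficient of its parent's label;
- the coefficients representing the variables of $C$ are bits that satisfy $C$.

A satisfying assignment passes every check. The size bounds hold because $q^m=s^{O(1)}$, $a=O(m\log\ell)=O(\log s)$, and
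$$a\log|\Sigma|=O(\lambda^{5/6}\log\lambda).$$

Suppose that some lists violate $\ell$-soundness. Call a check *separating* if, at each of its cells, evaluation at the relevant $\xi_i$ is injective on the list. A cell of height $i$ does not depend on $\xi_i$, so the fraction of nonseparating checks is at most $a\ell^2h/q\le1/4$. Hence more than a quarter of the checks are separating and have a permitted labeling from the lists.

Choose $\xi$ uniformly, and choose a root label uniformly from its list. Decode downward: each node receives a value from its parent's label, and each internal node takes a label from its list having that value. Where no choice is available, or a leaf value is not a bit, choose arbitrarily. This defines a Boolean assignment without reference to $C$.

Consider a separating check $(C,\xi)$ with a permitted labeling from the lists. The chosen root label agrees with that labeling with probability at least $1/\ell$. In that event, injectivity forces the decoding to reproduce the whole labeling, so $C$ is satisfied. The expected fraction of satisfied constraints thus exceeds $1/(4\ell)$, and $\varphi$ is satisfiable. ■

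**Proof of Theorem 4.2:** Put $\delta=1/(4\lambda)$. By Proposition 3.2 there is an absolute integer $b_0$ such that degree $D=\lambda^{b_0}$ suffices for $\eta=\delta/5$ and all $r\le\lambda$.

Choose a prime $Q\in[64\lambda D,128\lambda D]$ and a set $I\subseteq\mathbb F_Q$ of size $\lfloor Q/(2D)\rfloor$. Its density $p$ lies in $[1/(4D),1/(2D)]$. Put
$$\ell=\lambda^{b_0+2}\ge\frac{16}{p\delta},\qquad\Delta=\left\lceil\frac{2\lambda}{p\delta}\right\rceil,$$
and apply Lemma 4.4. We may assume every $R_e$ is nonempty. Otherwise $\varphi$ is unsatisfiable, and we output an instance of value zero.

*The feasible set.* For each check $e$, take $\Delta$ blocks, each a probability distribution on $R_e$. Let $\bar x_e$ be their average.

Choose a check $e$ and a position $j\in[a]$ uniformly, and draw a labeling from $\bar x_e$. Let $\mu_v$ be the distribution of the $j$th label, conditional on the $j$th cell being $v$. Its entries are linear in $x$.

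*The tests.* Identify $\Sigma$ with a set of distinct polynomials of degree less than $\lambda$ over $\mathbb F_Q$. A test is a tuple $u=(e,j,\zeta,g_0,g_1)$ with $\zeta,g_0,g_1\in\mathbb F_Q$. Let $v$ be the $j$th cell of $e$, and define
$$F_u=\{\alpha\in\Sigma:g_1\alpha(\zeta)+g_0\in I\},\qquad z_u=\mu_v(F_u).$$
Let $B_u$ be the set of variables, in all blocks, whose labeling gives $v$ a label in $F_u$. Since $z_u$ is a weighted average over checks containing $v$,
$$\sum_{i\in B_u}x_i\ge\Delta z_u.\tag{1}$$
At most doubling their number, pad the tests to a power of two, $2^w=s^{O(1)}$. The added tests have $z_u=0$ and $B_u=\emptyset$. For large $c$ we have $\lambda\ge3w$.

*The terms.* For $\sigma\in\{0,1\}^{\lambda-w}$ and $\tau\in\{0,1\}^w$, let $\Gamma=\{E(\sigma,i)\oplus\tau:i\in[D]\}$. For versions (i) and (ii) respectively, the term indexed by $(\sigma,\tau)$ is
$$\prod_{i\in\bigcup_{u\in\Gamma}B_u}(1-x_i)\qquad\text{or}\qquad\prod_{u\in\Gamma}(1-z_u)^\Delta.$$
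Either term is at most $e^{-\Delta z_u}$ for every $u\in\Gamma$; for the first, this uses (1).

In (ii), introduce $\Delta$ variables equal to $1-z_u$ for each test $u$. The polytope then has $s^{O(1)}2^{\lambda^{0.9}}\le t^{1/3}$ variables and constraints, with coefficients of $O(\log s)$ bits. Each term has degree at most $D\Delta$. This gives the stated size bounds.

*Completeness.* Put all the mass of each block on the restriction of a satisfying labeling. Each $z_u$ is then $0$ or $1$, and at most a $p$ fraction equal $1$. Each $E(\sigma,i)\oplus\tau$ is uniformly distributed. So at least a $1-Dp\ge1/2$ fraction of the terms have $z_u=0$ throughout $\Gamma$. These terms equal $1$.

*Soundness.* Let the system be $\ell$-sound, and fix a feasible point. Give each cell $v$ the list of the $\ell$ labels heaviest under $\mu_v$ (all labels, if there are fewer). Call $v$ *spread* if the mass outside its list exceeds $\delta$.

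At least a $\delta$ fraction of the pairs $(e,j)$ have a spread cell. Otherwise a random labeling of a random check would leave the lists with probability less than $2a\delta\le1/2$, contradicting $\ell$-soundness.

Fix a spread cell. Let $\nu$ be the part of $\mu_v$ outside the list, and let $\theta>\delta$ be its mass. Every atom of $\nu$ is at most $1/\ell$. Over random $(\zeta,g_0,g_1)$, each event $\alpha\in F_u$ has probability $p$. For a given $\zeta$, two such events are independent unless their polynomials agree at $\zeta$. Their covariance is therefore at most $p\lambda/Q$. Hence
$$\mathbb E\,\nu(F_u)=p\theta,\qquad\operatorname{Var}\nu(F_u)\le p\theta/\ell+p\theta^2\lambda/Q.$$
Chebyshev's inequality gives
$$\Pr[\nu(F_u)<p\theta/2]\le\frac4{p\delta\ell}+\frac{4\lambda}{pQ}\le\frac12.$$
Allowing for the padding, the set $W=\{u:z_u\ge p\delta/2\}$ has density at least $\delta/4$.

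Apply Proposition 3.2 to each shift of $W$. At most $2^{3w}$ terms have $\Gamma\cap W=\emptyset$, and each of these is at most $1$. Every other term is at most $e^{-\lambda}\le1/t$. Thus $f\le2^{3w}+1\le s^c$. ■

### 4.3 The Optimal Ratios

In this section $k\ge2$ is fixed, and $G$ is a graph with vertex set $V$ of large size $N$. Implied constants may depend on $k$. Exponents of running times do not.

Choose a prime $q\in[N^{1/(4k)},2N^{1/(4k)}]$, and identify the vertices with distinct polynomials of degree less than $4k$ over $\mathbb F_q$. The $q$ evaluation maps form a family $\mathcal H$. Two distinct vertices collide under a random $h\in\mathcal H$ with probability at most $4k/q$. Let $\mathcal A$ be a list of at most $q$ subsets of $V$.

A *view* is a tuple $\phi=(\phi_1,\dots,\phi_k)$ of functions on $V$. Each $\phi_i$ is one of
$$0,\qquad h,\qquad1_A,\qquad(h,1_A),\qquad\mathrm{id}\qquad(h\in\mathcal H,\ A\in\mathcal A),$$
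and at most two are $\mathrm{id}$. A point of the polytope $P(G,\mathcal A)$ gives each view a probability distribution on $\prod_i\phi_i(V)$, subject to two kinds of linear constraint.

1. If every $\phi'_i$ is a function of $\phi_i$, the distribution of $\phi'$ is the image of that of $\phi$.
2. If $\phi_i=\phi_j=\mathrm{id}$ with $i\ne j$, coordinates $i$ and $j$ are adjacent with probability $1$.

There are $O(q^{2k})$ views and $O(q^{3k}N^2)=O(N^3)$ variables. The polytope can thus be written down in time $O(N^c)$ for an absolute constant $c$.

A clique $(v_1,\dots,v_k)$ gives a feasible point, with each view concentrated on $(\phi_i(v_i))_i$. If the polytope is empty, we detect this by linear programming and reject $G$.

For a feasible point, let $\mu_i$ be the distribution on $V$ given by the view with $\mathrm{id}$ in position $i$ and $0$ elsewhere.

**Lemma 4.5** *Fix a feasible point and sets $L_1,\dots,L_k\subseteq V$ of size at most $q^{1/4}$. There are $h_1,\dots,h_k\in\mathcal H$ such that, for $b$ drawn from the view $(h_1,\dots,h_k)$, the set $S=\{i:b_i\in h_i(L_i)\}$ satisfies*
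$$\Pr[\,|S|>\omega(G)\,]\le k^2q^{-1/2}.$$

**Proof:** A random $h$ fails to be injective on $L_i$ with probability at most $4kq^{-1/2}$. The set
$$X_i=\{v\notin L_i:h(v)\in h(L_i)\}$$
has expected $\mu_i$-mass at most $4kq^{-3/4}$. By Markov's inequality, some $h_i$ is injective on $L_i$ and has $\mu_i(X_i)\le q^{-1/2}$.

For $i\in S$, let $u_i$ be the member of $L_i$ with $h_i(u_i)=b_i$. If $|S|>\omega(G)$, then $u_i$ and $u_j$ are equal or nonadjacent for some distinct $i,j\in S$.

Fix a pair $i,j$, and refine the view to $\mathrm{id}$ in these two positions. The resulting vertices $v_i,v_j$ are adjacent. So the event just described forces $v_i\ne u_i$ or $v_j\ne u_j$, and hence $v_i\in X_i$ or $v_j\in X_j$. Its probability is at most $2q^{-1/2}$. Sum over the pairs. ■

**Theorem 4.6** *Under Assumption (W),* POSITIVE POLYNOMIAL PROGRAMMING *has no polynomial-time $o(t/\log t)$-approximation.*

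**Proof:** Use $P(G,\emptyset)$. Take the maps $C_1,\dots,C_D$ of Proposition 3.3 for $\gamma=1/(16k)$. Their stated property implies $2^m\le N$. Choose a prime $p$ with $2^m<p<2^{m+1}$. Let $\chi_+$ be the Legendre symbol modulo $p$, modified so that $\chi_+(0)=1$.

There is a term for each $w\in\mathbb F_p$ and each sign matrix $\sigma\in\{\pm1\}^{k\times D}$, so $t=2^{kD}p$. Put $M=\lceil\log p\rceil$ and $\Delta=\lceil2kM\ln t\rceil$, and define
$$A_i^{w,\sigma}=\{v:\chi_+(C_l(v)+w)=\sigma_{il}\text{ for all }l\},\qquad T_{w,\sigma}=\prod_{i=1}^k\mu_i(A_i^{w,\sigma})^\Delta.$$
At the point given by a $k$-clique, each $w$ has a term equal to $1$. So $f^*\ge p$.

Now let $\omega(G)<k$. We claim that, at any feasible point, fewer than $M$ values of $w$ have a term exceeding $1/t$.

Suppose instead that $T_{w_r,\sigma^r}>1/t$ for distinct $w_1,\dots,w_M$. Then for all $i$ and $r$,
$$\mu_i(A_i^{w_r,\sigma^r})\ge t^{-1/\Delta}\ge1-\frac1{2kM}.$$
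The sets $L_i=\bigcap_rA_i^{w_r,\sigma^r}$ therefore have $\mu_i(L_i)\ge1-1/(2k)$.

These sets are small. Every $y\in C_l(L_i)$ has the prescribed signs $\chi_+(y+w_r)=\sigma^r_{il}$. Setting aside the $M$ points $-w_r$, expanding the product, and using Proposition 3.4, we get
$$|C_l(L_i)|\le M+\sum_y\prod_{r=1}^M\frac{1+\sigma^r_{il}\chi(y+w_r)}2\le M+p2^{-M}+M\sqrt p<2^{0.8m}.$$
This holds for every $l$, so Proposition 3.3 gives $|L_i|<N^{1/(16k)}\le q^{1/4}$.

Apply Lemma 4.5 to these sets. Since $\Pr[i\notin S]\le\mu_i(V\setminus L_i)\le1/(2k)$, we have $|S|=k$ with probability at least $1/2$. This contradicts the lemma and proves the claim.

Every term is at most $1$, so $f^*\le2^{kD}M+1$. The gap is
$$\frac p{2^{kD}M+1}\ge\frac{c_k\,t}{\log t}$$
for a constant $c_k>0$. Since $t\to\infty$ with $N$, an $o(t/\log t)$-approximation decides $k$-CLIQUE for all large $N$. Since $t=O(N)$ and $\Delta=O(\log^2N)$, the exponent of its running time is independent of $k$. This contradicts (W). ■

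The same polytope determines the exponent for each fixed degree.

**Theorem 4.7** *Under Assumption (W), for all fixed $d\ge2$ and $\varepsilon>0$,* POSITIVE POLYNOMIAL PROGRAMMING *of degree $d$ has no polynomial-time $t^{1-1/d-\varepsilon}$-approximation.*

**Proof:** By Proposition 3.5, it suffices to distinguish $\omega(G)\ge k$ from $\omega(G)\le\varepsilon k/2$. Put
$$Q=\lfloor q^{1/(4dk)}\rfloor,\qquad R=Q^{d-1},\qquad K=d\log N+2.$$

We first construct maps $g_1,\dots,g_R:V\to[Q]$ such that at most $K$ of them are constant on any given $d$-element set. Consider the potential
$$\sum_{|U|=d}2^{\#\{r\,:\,g_r\text{ is constant on }U\}}.$$
Adding a random map multiplies it by $1+1/R$ in expectation. Choosing the maps by conditional expectations, in time $N^{O(d)}$, keeps it at most $eN^d$, as required.

Let $\mathcal A$ list the $Q^d$ sets $g_r^{-1}(b)$. Each vertex lies in exactly $R$ of them, and any $d$ distinct vertices lie together in at most $K$.

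On $P(G,\mathcal A)$, let $y(A_1,\dots,A_k)$ be the probability of $(1,\dots,1)$ in the view $(1_{A_1},\dots,1_{A_k})$. Define
$$f=\sum_{A_1,\dots,A_k\in\mathcal A}y(A_1,\dots,A_k)^d.$$
This has degree $d$ and $t=Q^{dk}\le q^{1/4}$ terms. A $k$-clique gives the value $R^k=t^{1-1/d}$.

Now let $\omega(G)\le\varepsilon k/2$, and fix a feasible point. Apply Lemma 4.5 to $L_i=\{v:\mu_i(v)\ge q^{-1/4}\}$, obtaining maps $h_i$ and the random set $S$.

Fix $J\subseteq[k]$. Consider the view with $(h_i,1_{A_i})$ in positions $i\le j$ and $h_i$ in the others. Let $y_J(A_1,\dots,A_j)$ be the probability in this view that $S=J$ and all $j$ indicators equal $1$. Put
$$Z_j=\sum_{A_1,\dots,A_j}y_J(A_1,\dots,A_j)^d,$$
so that $Z_0\le1$.

Fix $A_1,\dots,A_{j-1}$, and refine position $j$ to $\mathrm{id}$. Let $\nu(v)$ be the probability that $S=J$, the first $j-1$ indicators equal $1$, and coordinate $j$ is $v$. The consistency constraints give
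$$\nu\le\mu_j,\qquad\nu(V)=y_J(A_1,\dots,A_{j-1}),\qquad\nu(A)=y_J(A_1,\dots,A_{j-1},A).$$
Moreover,
$$\sum_{A\in\mathcal A}\nu(A)^d=\sum_{v_1,\dots,v_d}\nu(v_1)\cdots\nu(v_d)\cdot\#\{A:v_1,\dots,v_d\in A\}.\tag{2}$$
This is at most $R\,\nu(V)^d$, so always $Z_j\le RZ_{j-1}$.

If $j\notin J$, then $\nu$ vanishes on $L_j$, so its atoms are at most $q^{-1/4}$. The tuples with a repeated vertex then have total weight at most $d^2q^{-1/4}$. Hence (2) is at most $K\nu(V)^d+d^2Rq^{-1/4}$. Summing over $A_1,\dots,A_{j-1}$ gives
$$Z_j\le KZ_{j-1}+d^2tq^{-1/4}\le KZ_{j-1}+d^2.$$
The two recurrences yield $Z_k\le R^{|J|}(K+d^2)^k$.

By Lemma 4.5, $y\le\sum_{|J|\le\varepsilon k/2}y_J+k^2q^{-1/2}$ for every tuple of sets. Minkowski's inequality now gives
$$f^{1/d}\le2^k\big(R^{\varepsilon k/2}(K+d^2)^k\big)^{1/d}+t^{1/d}k^2q^{-1/2}.$$
Thus $f=O(t^{\varepsilon/2}\log^kN)$. This is less than $t^\varepsilon$ for large $N$, because $t$ grows as a positive power of $N$. The gap therefore exceeds $t^{1-1/d-\varepsilon}$, and the exponent of the running time is again independent of $k$. ■
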